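# The Limits of Enumeration in Closed-Loop Generation Capacity Expansion

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the closed-loop model of Murphy and Smeers, specialized generators invest and then compete à la Cournot in each load segment. Those authors characterized the duopoly and proposed to use sensitivity analysis to reduce the enumeration needed in larger markets. We determine how far this can go for $n$ generators and $S$ segments, keeping a single node, affine demand and constant unit costs. Existence of a pure equilibrium can be decided in time $(nS)^{O(n)}$ times a polynomial in the input length $\ell$. Under the Exponential Time Hypothesis the order of this exponent is optimal: no algorithm runs in time $f(n)\ell^{o(n)}$, for any function $f$. The lower bound holds with only three technologies, when segments may have unequal durations. In that setting it is also strongly NP-hard to distinguish markets that have an equilibrium from markets in which, at every capacity vector, some generator can gain more than one unit of profit. A second construction, with many technologies and data written in binary, shows that existence is NP-hard with three segments of equal duration.

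**Keywords:** Electric utilities; Capacity expansion; Existence of equilibria; Limit pricing; Computational complexity

## 1 Introduction: Enumeration in closed-loop investment models

Murphy and Smeers (2002) compare three models of investment in power generation. The competitive and open-loop models are convex. The closed-loop model, in which generators anticipate the effect of their capacity on the spot market, is not. For one base and one peak generator, they nevertheless obtain a detailed description of the reaction functions by tracking how the spot equilibrium moves with capacity and demand.

Their conclusion sets out a program. With more agents one must in principle go through all complementarity patterns of the second stage, of which there are up to $3^{nS}$. They expect sensitivity analysis to shorten this search. The present paper asks how short it can become.

Later work has followed two directions. The first studies the structure of such games. Zöttl (2010) treats strategic investment in several technologies, and Wogrin et al. (2013) compare open and closed-loop equilibria under different degrees of spot competition. The closest work to ours is Grimm et al. (2022). For a class of peak-load pricing games in which all firms stay active, they show that there are finitely many equilibria and give an algorithm that finds them all. They also give instances with no pure equilibrium.

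The second direction establishes hardness for richer models. Carvalho et al. (2024) prove that existence is $\Sigma_2^p$-hard for games among leaders of linear bilevel programs. Hajiaghayi and Mahdavi (2026) prove PPAD-hardness for one-stage network Cournot games with nonlinear demand. These reductions rely on freely chosen constraints, or on a network and nonlinear costs. None of these is available in the model of Murphy and Smeers, where a generator is described by two numbers.

We show that the load curve alone can carry a hard problem. With three technologies, the exponent of any algorithm cannot be sublinear in the number of generators, unless the Exponential Time Hypothesis fails (Theorem 2 and Corollary 1). This matches what sensitivity analysis achieves (Theorem 1). We then show that the cost data alone can also carry a hard problem, since three load segments suffice for NP-hardness (Theorem 3). We know of no published lower bound for this model with a bounded number of technologies or segments, or on the exponent.

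Both constructions use an idea from the theory of entry deterrence. Gilbert and Vives (1986) observed that when several incumbents jointly hold output at the level that keeps a rival out, their total is determined but its division is not. Here the rival is a peak generator kept out of one load segment. We let the division of capacity encode a combinatorial choice, and let the non-convex problem of a base generator test that choice.

Sections 2 and 3 present the model and its sensitivity properties. Section 4 gives the upper bound, and Sections 5 and 6 the lower bounds. The proofs are collected in the appendix.

## 2 Background

There is a single node. Load segment $s=1,\dots,S$ has duration $w_s>0$ and inverted demand $p^s=\alpha^s-q^s$, the common slope being normalized to one. We write $W=\sum_s w_s$. Murphy and Smeers take $w_s=1$ for notational convenience. A segment of integer duration is equivalent to that many identical unit segments.

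Generator $i=1,\dots,n$ owns one technology, with investment cost $K_i>0$ and operating cost $\nu_i$. It builds a capacity $x_i\ge0$ and produces $y_i^s\in[0,x_i]$. All data are rational, and $\ell$ is the length of their binary encoding.

Adding a constant to all $\alpha^s$ and $\nu_i$ shifts the prices and changes nothing else. We therefore measure prices from a convenient origin and allow negative values. A final shift makes all data nonnegative.

We use two standard problems.

- **Hitting Set.** Given nonempty sets $E_1,\dots,E_M\subseteq\{1,\dots,N\}$ and $1\le k\le N$, is there a set of $k$ elements that meets every $E_j$?
- **Partition.** Can a given list of nonnegative integers be split into two parts of equal sum?

Both are NP-complete (Garey and Johnson (1979)). Hitting Set is W[2]-hard with parameter $k$. The Exponential Time Hypothesis states that 3-SAT requires time exponential in the number of variables. It implies that Hitting Set has no algorithm running in time $f(k)(N+M)^{o(k)}$ (Chen et al. (2006); Cygan et al. (2015), Chapters 13 and 14).

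## 3 The closed-loop Cournot model

### 3.1 Definition and equilibrium conditions

For given capacities, the Cournot conditions of segment $s$ are

$$y_i^s=\min\{x_i,(p^s-\nu_i)^+\},\qquad p^s+\sum_i y_i^s=\alpha^s. \tag{1}$$

They have a unique solution. Generator $i$ is at capacity when the price reaches $t_i=\nu_i+x_i$. Its profit and its *margin* are

$$\Pi_i=\sum_s w_s(p^s-\nu_i)y_i^s-K_ix_i,\qquad g_i=\sum_s w_s(p^s-\nu_i)^+-K_i. \tag{2}$$

Note that $\Pi_i\le x_ig_i$.

**Definition 1** *A capacity vector is a $\delta$-equilibrium if no generator can raise its profit by more than $\delta$ by changing its capacity. A closed-loop equilibrium is a $0$-equilibrium.*

### 3.2 Sensitivity analysis

The numbers of generators that respond to a small fall and to a small rise of the price are, respectively,

$$m_-^s=|\{j:\nu_j<p^s\le t_j\}|,\qquad m_+^s=|\{j:\nu_j\le p^s<t_j\}|.$$

The first lemma extends the sensitivity results of Murphy and Smeers to $n$ generators.

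**Lemma 1** *(i) The price $p^s$ is piecewise affine. Its slope in $\alpha^s$ lies in $[1/(n+1),1]$, and its slope in each $x_i$ lies in $[-1,0]$.*

*(ii) The right derivative of $(p^s-\nu_i)y_i^s$ in $x_i$ is $p^s-\nu_i-x_i/(1+m_-^s)$ if $p^s>t_i$, and zero otherwise. For $x_i>0$, the left derivative is $p^s-\nu_i-x_i/(1+m_+^s)$ if $p^s\ge t_i$, and zero otherwise.*

Every equilibrium therefore satisfies

$$K_i\ge\sum_{s:\,p^s>t_i}w_s\Big(p^s-\nu_i-\frac{x_i}{1+m_-^s}\Big), \tag{3}$$

$$K_i\le\sum_{s:\,p^s\ge t_i}w_s\Big(p^s-\nu_i-\frac{x_i}{1+m_+^s}\Big)\quad\text{if }x_i>0. \tag{4}$$

When a price equals a rival's operating cost, these conditions can leave a whole interval for $x_i$. We call such a price a *limit price*.

Part (i) also shows that $g_i$ is nonincreasing in $x_i$. Once the margin is negative, all larger capacities make a loss.

### 3.3 A large base generator

Both constructions contain a base generator $b$ that always runs at capacity. Let $R=\sum_sw_sp^s$. For a constant $\kappa\ge1$, and with the other capacities fixed, define

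$$\Psi(d)=R(x_b+d)-R(x_b)+\kappa d.$$

The next lemma says that a large base generator with margin close to $\kappa x_b$ nearly maximizes $\Psi$.

**Lemma 2** *Let $W\ge1$, $\nu_b=-\Lambda$ and $K_b=W\Lambda+c$. Suppose that $\Lambda/20$ is at least $1$, $|c|$, every $|\alpha^s|$, and every $|\nu_j|$ with $j\ne b$.*

*(i) If $x_b>\Lambda/4$, then $\Pi_b<-1$. If $x_b\le\Lambda/4$, then $p^s>t_b$ for all $s$, $g_b=R-c$ and $\Pi_b=x_bg_b$.*

*(ii) A move from $x_b$ to $x_b+d$ within $[0,\Lambda/4]$ changes $\Pi_b$ by*

$$(x_b+d)\Psi(d)+d(g_b-\kappa x_b)-\kappa d^2. \tag{5}$$

*(iii) Let $1\le\Gamma\le Z/4$ and $Z\le\Lambda/8$. At a $1$-equilibrium with $|x_b-Z|\le\Gamma$ and $|g_b-\kappa Z|\le\Gamma$,*

$$\Psi(d)\le8\kappa\Gamma^2/Z\qquad\text{for }|d|\le\Gamma. \tag{6}$$

## 4 Enumeration with a fixed number of generators

All spot markets depend on the same $n$ capacities, so few of the $3^{nS}$ patterns can occur when $S$ is large. This observation underlies the work of Murphy and Smeers and of Grimm et al. (2022). Combined with standard tools of real algebraic geometry, it gives the following benchmark, which also covers idle generators and limit prices.

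**Theorem 1** *Existence of a closed-loop equilibrium can be decided in time $(nS)^{O(n)}\ell^{O(1)}$.*

## 5 Existence of an equilibrium with three technologies

### 5.1 Discussion

Consider $r$ identical mid-merit generators with capacities $x_1\ge\dots\ge x_r\ge0$ and total capacity $Y$. Let $v$ be the price, net of their operating cost, that would prevail if they all ran at capacity. With the other outputs fixed, the actual net price $q$ solves

$$q=v+\sum_i(x_i-q^+)^+.$$

Their idle capacity is $I(v)=q-v$.

**Lemma 3** *Let $u_i=ix_i-\sum_{j<i}x_j$. The function $I$ has slopes in $[-1,0]$, equals $Y$ for $v\le-Y$, and vanishes for $v\ge x_1$. Moreover*

$$I(v)=\sum_{i=1}^r\frac{(u_i-v)^+}{i(i+1)}\quad(v\ge-Y),\qquad Y=(r+1)\sum_{i=1}^r\frac{u_i}{i(i+1)}. \tag{7}$$

*Every sequence $u_1\ge\dots\ge u_r>0$ arises in this way from capacities in $[u_r,u_1]$.*

The mid-merit generators thus place $r$ kinks in the relation between demand and price. A limit price will leave them free to choose where, and the kinks will mark the elements of a hitting set.

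We shape the load curve so that the base generator's problem has one local optimum for each set $E_j$. That optimum is a profitable deviation unless a kink sits at an element of $E_j$.

### 5.2 Construction of the market

Given an instance of Hitting Set, let $B=20(M+N)$, $r=k+1$ and

$$Q=B^2,\quad\Delta=B^5,\quad Z=B^{30},\quad V=B^{32},\quad\Lambda=B^{45},\quad\varepsilon=B^{-9}.$$

Element $e$ is represented by the point $v_e=Q+2e$. Put $\gamma=1/(r(r+1))$ and $Y^*=r(Q+2N+2)$. For $j=0,\dots,M$, put

$$\eta_j=4N\varepsilon Y^*-2\varepsilon\gamma\,\mathbf 1_{\{j=1\}},\qquad b_j=(j-\tfrac12)\Delta+\eta_j.$$

Set $E_{-1}=E_0=\emptyset$. For $j=-1,\dots,M$, let $T_j$ be the list of $2N$ numbers that contains $v_e$ twice if $e\in E_j$, and contains $v_e-1$ and $v_e+1$ if $e\notin E_j$.

The intercepts are $\alpha^s=Z+Y^*+a^s$, with $a^s$ as follows.

| Segment | $a^s$ | Duration |
|---|---|---|
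| $D_j$, $j=0,\dots,M$ | $2Z+b_j$ | $1$ |
| $C_j$, $j=-1,\dots,M$ | $j\Delta$ | $1$ |
| $O$ | $-V/2$ | $1$ |
| one for each entry $v$ of $T_j$, $j=-1,\dots,M$ | $-V+j\Delta+v$ | $\varepsilon$ |

We call the first $2M+4$ segments *long* and the others *short*. The short segments have total duration $w_0=2N(M+2)\varepsilon$. Define

$$F(v,z)=v-\min\{v^+/2,z\},\qquad\bar p^s=F(a^s,Z),\qquad\kappa_0=\frac{6M+13}{4},\qquad\kappa=\kappa_0+w_0,$$

and $c=\sum_sw_s\bar p^s-\kappa Z$. The generators are the following.

| Generators | Operating cost | Investment cost |
|---|---|---|
| one peak, $p$ | $0$ | $K_p=\sum_{j=1}^Mb_j$ |
| $r$ mid-merit | $-V$ | $K_m=\sum_{\rm long}(\bar p^s+V)-\kappa_0Q$ |
| one base, $b$ | $-\Lambda$ | $K_b=W\Lambda+c$ |

Lemma 2 applies to this market. Let $\xi=x_b+Y-Z-Y^*$. The limit price will occur in segment $C_0$, when $\xi=0$.

**Lemma 4** *If $x_b\le\Lambda/4$ and $x_1\le V/4$, then*

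$$p^s=F(a^s-\xi,x_p)+I(a^s-\xi+V). \tag{8}$$

*The best response of the peak generator is then $(Z-\xi/2)^+$. For $0<\tau\le1$, a capacity farther than $\tau$ from it loses more than $\tau^2$.*

The next lemma describes the test made by the base generator. Let

$$\sigma_e=I(v_e-1)-2I(v_e)+I(v_e+1).$$

By (7), $\sigma_e\ge0$, with strict inequality exactly when some $u_i$ lies in $(v_e-1,v_e+1)$.

**Lemma 5** *Suppose $\xi=0$, $x_p=Z$ and $x_1\le B^4$. For feasible $d$ with $|d|\le Z$, the slope of $\Psi$ is at least $1/8$ when $d<-\Delta$ or $b_j<d<j\Delta$ for some $j$. On the remaining intervals it is at most $-1/8$. Moreover, for $j=1,\dots,M$,*

$$\Psi(-\Delta)=2N\varepsilon(Y^*-Y),\qquad\Psi(j\Delta)=\varepsilon\Big[2Nj(Y-Y^*)+\gamma-\sum_{e\in E_j}\sigma_e\Big]. \tag{9}$$

These formulas lead to the two directions of the reduction.

**Proposition 1** *If there is a hitting set of size $k$, the market has a closed-loop equilibrium.*

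**Proposition 2** *If the market has a $B^{-30}$-equilibrium, there is a hitting set of size $k$.*

Murphy and Smeers assume that peak plants are cheaper for serving the peak and base plants are cheaper for serving the whole year. We call three technologies *regular* if two conditions hold. First, the total cost $K+T\nu$ ranks them in the order peak, mid-merit, base when $T$ is the duration of the peak segment, and in the reverse order when $T=W$. Second, the mid-merit technology is strictly the cheapest for some intermediate duration.

**Theorem 2** *From an instance of Hitting Set one can construct in polynomial time a market with $k+3$ generators and three regular technologies, such that:*

*(i) all data, including the durations, are nonnegative integers bounded by a polynomial in $N+M$;*

*(ii) if there is a hitting set of size $k$, there is a closed-loop equilibrium;*

*(iii) otherwise there is no $1$-equilibrium.*

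**Corollary 1** *With three regular technologies and segments of arbitrary durations, deciding existence is strongly NP-hard, and W[2]-hard with parameter $n$. Under the Exponential Time Hypothesis it cannot be done in time $f(n)\ell^{o(n)}$. The same holds for distinguishing markets with an equilibrium from markets with no $1$-equilibrium.*

The tolerance here is an inverse polynomial fraction of the largest profit. We make no claim about a fixed relative tolerance.

## 6 Existence of an equilibrium with three load segments

### 6.1 Discussion

One might hope to avoid the difficulty by using a coarse load curve. We now show that a peak, a shoulder and an off-peak segment are already too many.

A limit price in the shoulder segment gives each mid-merit generator an interval of capacities. At the upper end it has spare capacity off peak. At the lower end it is constrained off peak.

The base generator will want to shrink unless enough mid-merit generators are at their upper ends, and to expand unless enough are at their lower ends. The two requirements can be met together only by an exact partition.

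### 6.2 Construction of the market

The notation of this section is independent of that of Section 5. Take an instance $c_1,\dots,c_N$ of Partition with sum $C>0$. By adding zeros, assume that $N\ge100$ is even and that at least half of the $c_i$ vanish. A partition, if one exists, can then be taken with $N/2$ entries on each side.

Let

$$q_i=1+\frac{Nc_i-C}{N^3C},\qquad q_0=\min_{1\le i\le N}q_i,\qquad q(H)=\sum_{i\in H}q_i.$$

The $q_i$ sum to $N$. Each $q(H)$ is an integer multiple of $1/(N^3C)$ and lies within $1/N^2$ of $|H|$. Hence a partition exists if and only if $q(H)=N/2$ for some $H$.

Define

$$h=\frac1{4N},\quad\mu=\Big(1+\frac1N\Big)(1+h),\quad\sigma=\frac2{N+2},\quad l=\frac{1+\sigma-\mu}{2+\sigma},\quad L^*=\frac{lN}2,$$

$$\theta=\frac1{N+1-L^*/q_0},\quad\kappa=2+\theta,\quad D=\frac1{8(1/N-\theta)},\quad V=D-\frac18,$$

$$Y^*=N+\frac18-L^*,\qquad Z=N^{16}C,\qquad\Lambda=80NZ.$$

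The three segments have duration one and intercepts

$$\alpha^2=V+Z+Y^*,\qquad\alpha^1=\alpha^2+(3N+1)Z,\qquad\alpha^3=\alpha^2-D.$$

There are $2N$ generators.

| Generators | Operating cost | Investment cost |
|---|---|---|
| $N-1$ peak | $V$ | $Z$ |
| mid-merit $i=1,\dots,N$ | $-q_i$ | $4Z+2V+(2-\mu)q_i$ |
| one base, $b$ | $-\Lambda$ | $3\Lambda+2V+(4-\kappa)Z$ |

Lemma 2 again applies.

**Proposition 3** *If $q(H)=N/2$, the following capacities form a closed-loop equilibrium: $Z$ for the base generator, $3Z$ for each peak generator, $(1+h)q_i$ for $i\in H$, and $(1-l)q_i$ for $i\notin H$.*

**Proposition 4** *At any closed-loop equilibrium, the set $H$ of mid-merit generators with $t_i>p^3$ satisfies $q(H)=N/2$.*

**Theorem 3** *With data in binary and an unrestricted number of technologies, deciding existence is NP-hard for three segments of unit duration. This holds even if a lower operating cost always comes with a higher investment cost.*

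This cost condition is weaker than regularity, and the theorem does not assert strong NP-hardness.

## 7 Conclusion

Sensitivity analysis reduces the search for a closed-loop equilibrium from $3^{nS}$ patterns to $(nS)^{O(n)}$ cases. Under the Exponential Time Hypothesis, no method can make the exponent sublinear in the number of generators. Unless P = NP, restricting the model to three technologies, or to three load segments, does not make it polynomial.

Murphy and Smeers anticipated difficulties from networks and from generators that own several technologies. Our results show that neither is needed. It is enough to combine the non-convexity that they found in the base generator's problem with a limit price shared by several firms.

We leave open the complexity with two segments, and with two technologies and many generators.

## Appendix

### Proof of Lemma 1

The function $p\mapsto p+\sum_j\min\{x_j,(p-\nu_j)^+\}$ has slopes between $1$ and $n+1$. At $p^s$ its left slope is $1+m_-^s$ and its right slope is $1+m_+^s$.

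If $p^s>t_i$, a small increase of $x_i$ is fully used and lowers the price at rate $1/(1+m_-^s)$. If $p^s\ge t_i$, a decrease of $x_i$ lowers output one for one and raises the price at rate $1/(1+m_+^s)$. In the other cases the solution of (1) does not change. Both parts follow. ∎

### Proof of Lemma 2

(i) Let $A=\Lambda/20$. Prices are at least $-\Lambda$, so $g_b=R-c$.

Below the price $-A$ only $b$ produces, so $p^s\ge-A-x_b$. This exceeds $t_b=x_b-\Lambda$ when $x_b\le\Lambda/4$.

At $x_b=\Lambda/4$ every price is at most $A-\Lambda/4=-4A$. By monotonicity, $g_b\le-3A$ for all larger $x_b$, and then $\Pi_b<-1$.

(ii) The new profit is $(x_b+d)(g_b+\Psi(d)-\kappa d)$. Subtracting $x_bg_b$ gives (5).

(iii) Expression (5) is at most $1$. Hence

$$(x_b+d)\Psi(d)\le1+\Gamma(\Gamma+\kappa\Gamma)+\kappa\Gamma^2\le4\kappa\Gamma^2,$$

and $x_b+d\ge Z/2$. ∎

### Proof of Theorem 1

Define

$$G_i(p)=p+\sum_{j\ne i}\min\{x_j,(p-\nu_j)^+\},\qquad\hat G_i(p)=G_i(p)+(p-\nu_i)^+.$$

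With unlimited capacity, $i$ would sell $\bar y_i^s=(\hat G_i^{-1}(\alpha^s)-\nu_i)^+$. With capacity $z$, it sells $y=\min\{z,\bar y_i^s\}$ at the price $G_i^{-1}(\alpha^s-y)$.

Call the numbers $\nu_j$ and $t_j$ *knots*. We subdivide the orthant of capacity vectors in three rounds.

1. Fix the signs of all differences between knots. Then $G_i(t)$ and $\hat G_i(t)$ are affine in $x$ for every knot $t$, and the slopes between knots are known.
2. Fix the signs of all $\alpha^s-\hat G_i(t)$. Then every $\bar y_i^s$ is affine in $x$.
3. For each $i$, fix the order of the numbers $0$, $x_i$, $\bar y_i^s$ and $\alpha^s-G_i(t)$, over all $s$ and $t$.

Each round cuts each cell by polynomially many hyperplanes in $\mathbb R^n$. There are therefore $(nS)^{O(n)}$ final cells of all dimensions. They can be listed by adding one hyperplane at a time and solving linear programs.

Within a final cell, $\Pi_i(z,x_{-i})$ is a known quadratic polynomial in $(z,x)$ on each of $O(nS)$ intervals of $z$, whose endpoints are affine in $x$. On the last interval it has slope $-K_i$. Its maximum is thus attained at an endpoint, or at a stationary point of a strictly concave piece. Such a point is also affine in $x$.

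The equilibrium condition in the cell is consequently a Boolean combination of polynomially many inequalities of degree at most two in $n$ variables. Feasibility of such a system with $m$ polynomials can be decided in time $(2m)^{O(n)}$ times a polynomial in its encoding length (Renegar (1992)). ∎

### Proof of Lemma 3

The map $q\mapsto v=q-\sum_i(x_i-q^+)^+$ is increasing. It sends $0$ to $-Y$ and $x_i$ to $u_i$. Setting $x_{r+1}=0$, its slope on $(x_{i+1},x_i)$ is $i+1$. On the corresponding interval of $v$, the slope of $I$ is

$$-\frac i{i+1}=-\sum_{j\le i}\frac1{j(j+1)}.$$

This gives the first formula in (7). The second follows by evaluating the first at $v=-Y$.

Conversely, given the $u_i$, set $x_i=(u_i+\sum_{j<i}x_j)/i$. By induction $u_i\le x_i\le u_1$. Also $(i+1)(x_i-x_{i+1})=u_i-u_{i+1}\ge0$. ∎

In the next four proofs we use the bounds

$$r\le B/20,\quad W\le B/5,\quad\kappa_0\le B/8,\quad Y^*\le B^3,\quad w_0\le B^{-7}.$$

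In short segments $\bar p^s+V\le B^6$. Therefore

$$\sum_sw_s(\bar p^s+V)^+-K_m\le\kappa_0Q+1. \tag{A.1}$$

### Proof of Lemma 4

The base generator is at capacity, and $\alpha^s-x_b-Y=a^s-\xi$.

If $a^s-\xi\ge0$, then (1) holds with the mid-merit generators at capacity and peak output $\min\{(a^s-\xi)/2,x_p\}$. If $a^s-\xi<0$, the price in (8) is negative, the peak generator is idle, and (1) reduces to the definition of $I$. This proves (8).

The marginal profit of the peak generator at capacity $z$ is

$$\sum_sw_s(a^s-\xi-2z)^+-K_p.$$

As a function on $\mathbb R$, this is nonincreasing and vanishes at $z_0=Z-\xi/2$. Because of segment $D_M$, its slope is at most $-2$ for $z\le z_0+1$. So the best response is $z_0^+$, and at distance $t\le1$ from it the marginal profit has absolute value at least $2t$. Integration gives the last claim. ∎

### Proof of Lemma 5

For $|d|\le Z$, the term $I$ in (8) vanishes in long segments, and the peak generator is idle in short ones. Hence $\Psi(d)=H(d)+\varepsilon(J(d)-J(0))$, where

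$$H(d)=\kappa_0d+\sum_{\rm long}\big(F(a^s-d,Z)-\bar p^s\big),\qquad J(d)=\sum_{j=-1}^M\sum_{v\in T_j}I(v+j\Delta-d).$$

The price in a long segment falls at rate $1/2$ if $0<a^s-d<2Z$, and at rate $1$ otherwise. The first case applies to $C_j$ when $d<j\Delta$ and to $D_j$ when $d>b_j$. It never applies to $O$.

There are thus $M+2$ such segments when $d<-\Delta$ or $b_j<d<j\Delta$, and $M+1$ on the remaining intervals. The slope of $H$ is $1/4$ and $-1/4$ respectively. The slope of $\varepsilon J$ lies in $[0,w_0]$, which proves the slope bounds.

Integrating the slope of $H$ gives $H(j\Delta)-H((j-1)\Delta)=-\eta_j/2$. Therefore

$$H(-\Delta)=2N\varepsilon Y^*,\qquad H(j\Delta)=\varepsilon(\gamma-2NjY^*)\quad(j\ge1).$$

Since $Y\le\Delta/20$, at $d=j\Delta$ each entry of a list $T_{j'}$ contributes $Y$ to $J$ if $j'<j$, and $0$ if $j'>j$. Thus

$$J(j\Delta)=2N(j+1)Y+\sum_{v\in T_0}I(v)-\sum_{e\in E_j}\sigma_e\qquad(j=-1,\dots,M).$$

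Formulas (9) follow. ∎

### Proof of Proposition 1

Let $u_2>\dots>u_r$ be the points $v_e$ of the hitting set, and choose $u_1$ so that $Y=Y^*$ in (7). Then $Y^*/r$ is a weighted average of the $u_i$, with weight at least $1/2$ on $u_1$. Hence $Q+2N+2\le u_1\le Q+8N$.

Lemma 3 gives mid-merit capacities in $[Q,Q+8N]$. Take $x_b=x_p=Z$, so that $\xi=0$.

**Peak generator.** Its capacity is optimal by Lemma 4.

**Base generator.** For $e$ in the hitting set, (7) gives $\sigma_e\ge\gamma$. By Lemma 5, $\Psi\le0$ on $[-Z,Z]$, $\Psi(d)\le-|d|/8$ on $[-1,1]$, and $\Psi(Z)<-1$. By (8), $0\le g_b-\kappa Z\le w_0Y^*\le1$.

The gain (5) is therefore at most $(Z+d)\Psi(d)+|d|-\kappa d^2$. This is nonpositive both for $|d|\le1$ and for $1\le|d|\le Z$. At $d=Z$ the margin is at most $1+\Psi(Z)<0$, so larger capacities make a loss.

**Mid-merit generators.** Let $i$ move to $z=x_i+d\in[0,3Q]$. Then $|d|<\Delta/4$, so $H(d)=-|d|/4$. Its profit from the long segments, net of investment, is

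$$z\big(\kappa_0Q-\kappa_0d-|d|/4\big).$$

For $z>x_i$ the derivative of this expression is at most $-Q/4$. For $z<x_i$ it is at least $Q/4-8N\kappa_0>0$.

In short segments $p^s+V\le B^6$. Together they add between $0$ and $1$ to the derivative and to the margin. So $x_i$ is optimal on $[0,3Q]$.

At $z=3Q$ we have $d\ge Q$, and the margin is at most $1-Q/4<0$. Larger capacities make a loss. ∎

### Proof of Proposition 2

Let $\tau=B^{-15}$ and consider a $\tau^2$-equilibrium. Every profit is at least $-\tau^2$, since a generator can choose zero capacity.

**Step 1: Lemma 4 applies.** By Lemma 2, $x_b\le\Lambda/4$. In every segment $p^s\le\alpha^s\le\bar p^s+3Z$.

Suppose $x_1>V/4$. In segment $D_M$ we have $\alpha^s\le4Z$ and $\bar p^s\ge Z$, so (1) gives

$$p^s\le4Z-V/4\le\bar p^s+3Z-V/4.$$

By (A.1), $g_1\le\kappa_0Q+1+3ZW-V/4<-1$. Then $\Pi_1<-1$, a contradiction. Hence (8) holds and

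$$|x_p-(Z-\xi/2)^+|\le\tau. \tag{A.2}$$

**Step 2: $\xi\ge-\tau$.** Suppose not. Note that $F(v,z)=\max\{v-v^+/2,\ v-z\}$. With (A.2) this gives $p^s\ge\bar p^s-\tau$, so $g_b\ge\kappa Z-1$. Also $x_b\le Z+Y^*$.

Let $b$ add $\tau$ to its capacity. In the $M+2$ segments $C_0,\dots,C_M,D_0$, the first argument of $F$ stays in $(0,2x_p)$, so the price falls by $\tau/2$. Elsewhere it falls by at most $\tau$. Thus $R$ falls by at most $(\kappa-\frac14)\tau$. The gain is at least

$$\tau\big[\kappa Z-1-(\kappa-\tfrac14)(Z+Y^*+\tau)\big]>\tau,$$

a contradiction.

**Step 3: the mid-merit generators are small.** From $\xi\ge-\tau$ and (A.2),

$$F(a^s-\xi,x_p)\le\bar p^s-\xi/2+\tau. \tag{A.3}$$

Suppose $x_1\ge1$, and let generator 1 move to $z\in(x_1-1,x_1)$. In a segment where it is at capacity, each other mid-merit generator has at most one idle unit. By (8) and (A.3), the price there is at most $\bar p^s-\xi/2+\tau+1+r$.

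If there is no such segment, the marginal profit is $-K_m$. Otherwise $D_M$ is one of them. Lemma 1 and (A.1) then bound the marginal profit by

$$\kappa_0Q+1+W(r+2)-\frac\xi2-\frac z{r+2}\le\frac{B^3}4-\frac\xi2-\frac zB.$$

If $\xi>B^3$ or $x_1>B^4$, the marginal profit is below $-1$ on the whole interval, which is impossible. We conclude that

$$x_1\le B^4,\qquad\text{and}\qquad\xi\le B^3\ \text{ or }\ x_1<1.$$

In particular $Y\le\Delta/20$. In long segments $I=0$ if $\xi\le B^3$, and $I\le r$ otherwise. With (A.3), this gives $g_b\le\kappa Z+B^2$.

**Step 4: $\xi\le\tau$.** Suppose not. Let $b$ reduce its capacity by $\rho$, where $\rho=\tau$ if $\xi\le B^3$ and $\rho=B^3$ otherwise. Note that $\rho<\xi$. Peak output changes as follows.

- In $O$, $C_{-1}$ and $C_0$ it stays at zero.
- In $C_1,\dots,C_M$ and $D_0$ it rises by at most $\rho/2$.
- In $D_1,\dots,D_M$, by (A.2), it is unchanged if $\xi\le2Z$ and rises by at most $\tau$ otherwise.

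No price falls. If $\xi\le B^3$, then $R$ rises by at least $(\kappa_0+\frac14)\rho$. If $\xi>B^3$, the same holds up to an error of $W(r+1)\le\rho/16$, which accounts for $I$ and for the third item.

In both cases $R$ rises by at least $(\kappa+\frac18)\rho$. Since $x_b-\rho\ge Z-\Delta$, the gain is at least

$$\rho\big[(\kappa+\tfrac18)(Z-\Delta)-\kappa Z-B^2\big]>\tau,$$

a contradiction.

**Step 5: the hitting set.** We now have $|\xi|\le\tau$, $|x_p-Z|\le2\tau$, $|x_b-Z|\le\Delta$ and $|g_b-\kappa Z|\le B^2$. Inequality (6) with $\Gamma=B^6$ gives $\Psi(j\Delta)\le B^{-16}$ for $j=-1,\dots,M$.

Replacing $(\xi,x_p)$ by $(0,Z)$ changes each price in (8) by at most $3\tau$, and so changes $\Psi$ by at most $6W\tau$. The right-hand sides in (9) are therefore at most $B^{-13}\le\varepsilon\gamma/(4M)$.

The first of them gives $2NM(Y^*-Y)\le\gamma/4$. The others then give

$$\sum_{e\in E_j}\sigma_e\ge\gamma/2\qquad(j=1,\dots,M).$$

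So the set $\{e:\sigma_e>0\}$ meets every $E_j$.

Each of its elements requires some $u_i$ in $(v_e-1,v_e+1)$, and these intervals are disjoint. The point $u_1=x_1\ge Y/r\ge v_N+1$ lies in none of them. Hence the set has at most $r-1=k$ elements. ∎

### Proof of Theorem 2 and Corollary 1

We first check regularity.

- For $T=1$, clearly $K_p<K_m-V<K_b-\Lambda$.
- For $T=2M+4$, the mid-merit cost is $\sum_{\rm long}\bar p^s-\kappa_0Q$, which is negative because of segment $O$. The peak cost $K_p$ and the base cost $c+w_0\Lambda$ are positive.
- For $T=W$, the mid-merit cost is still negative. It equals $c+\kappa Z-\kappa_0Q-\varepsilon\sum_{\rm short}(\bar p^s+V)$, which exceeds the base cost $c$.

Now add $\Lambda$ to all $\alpha^s$ and $\nu_i$. Multiply all $\alpha^s$, $\nu_i$ and $K_i$ by $\lambda=r(r+1)B^{15}$. This multiplies capacities by $\lambda$ and profits by $\lambda^2$. Finally multiply all $w_s$ and $K_i$ by $B^9$, which multiplies profits by $B^9$.

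The data become nonnegative integers of polynomial size, and regularity is preserved. The tolerance $B^{-30}$ becomes larger than $1$. Propositions 1 and 2 give the theorem.

Since $n=k+3$ and $\ell$ is polynomial in $N+M$, the corollary follows from the facts on Hitting Set recalled in Section 2. ∎

In the remaining proofs we use the notation of Section 6. For $N\ge100$ the definitions give, in this order,

$$\frac1{3N}<l<\frac1{2N},\quad\frac16<L^*<\frac14,\quad\frac1{N+1}<\theta<\frac1{N+1/2},\quad\frac{N^2}8<D<\frac{N^2}3.$$

Note also that $(2+\sigma)(1-l)=1+\mu$ and $Y^*<N$.

### Proof of Proposition 3

We have $|H|=N/2$, and total mid-merit capacity is $Y^*$. Substitution in (1) shows that the prices are $(V+4Z,V,0)$. The thresholds are $t_i=hq_i$ for $i\in H$ and $t_i=-lq_i$ for $i\notin H$.

**Peak generators.** Whatever its capacity, a peak generator sells only in segment 1. Its marginal profit at $3Z+d$ is $(Z-2d)^+-Z$. So $d=0$ is optimal.

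**Mid-merit generators.** For a capacity $z\in[0,3]$, the profit from segments 1 and 2, net of investment, is

$$\phi(z)=z\big(\mu q_i-\lambda(z-x_i)\big),$$

where $\lambda=1+1/N$ for $z\le x_i$ and $\lambda=2$ for $z\ge x_i$. At $z=3$ the margin is at most $(1+\mu)q_i-2(3-x_i)<0$. It thus suffices to consider $z\le3$.

(a) Let $i\in H$. Then $\mu q_i=(1+1/N)x_i$, so

$$\phi(z)\le(1+1/N)z(2x_i-z)\le\phi(x_i).$$

The profit in segment 3 equals $q_i^2$ for $z\ge q_i$. For $z<q_i$ the price there is at most $q_i-z$, so this profit is at most $z(2q_i-z)\le q_i^2$. Hence $x_i$ is optimal.

(b) Let $i\notin H$. Its margin is $(1+\mu)q_i=(2+\sigma)x_i$, and its profit is $(2+\sigma)x_i^2$.

When $z$ falls below $x_i$, the margin rises at a rate of at most $2+1/N\le2+\sigma$. When $z$ rises above $x_i$, the margin falls at rate $2+\sigma$ until $\bar z=x_i+lq_i/(1+\sigma)$, where the capacity stops binding in segment 3. No other threshold is crossed on the way, since $p^3\ge-\sigma lq_i>-lq_0$.

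For $z\le\bar z$ the profit is therefore at most $(2+\sigma)z(2x_i-z)\le(2+\sigma)x_i^2$. Beyond $\bar z$, the profit in segment 3 is constant and $\phi$ decreases. Hence $x_i$ is optimal.

**Base generator.** We have $g_b=\kappa Z$. It suffices to prove $\Psi\le0$ on $[-Z,Z]$. Indeed, (5) is then nonpositive on that interval, and the margin is nonpositive for $d\ge Z$.

Consider a reduction by $\rho\le Z$. Then $p^1$ rises by $\rho$ and $p^2$ by $\rho/N$. The price $p^3$ is convex in $\rho$ on $[0,D]$, because generators only reach capacity as it rises. At $\rho=D$ it equals $V=(1+\theta-1/N)D$, and afterwards its slope is $1/N$. So $p^3\le(1+\theta-1/N)\rho$, and $R$ rises by at most $\kappa\rho$.

Consider an increase by $d\le Z$. Then $p^1$ falls by $d$. The fall of $p^3$ is concave in $d$ until $p^3=-q_0$, which happens at $d=(N+1)q_0-L^*=q_0/\theta$. Afterwards at most $N-1$ generators respond, and $p^3$ falls at a rate of at least $1/N>\theta$. So $p^3$ falls by at least $\theta d$.

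If $d\le V-1$, then $p^2$ falls by $d$. If $d>V-1$, then $p^2$ and $p^3$ each fall by at least $d-Y^*$, and $2(d-Y^*)\ge(1+\theta)d$ because $d>3N$. In both cases $R$ falls by at least $\kappa d$. ∎

### Proof of Proposition 4

Write the equilibrium prices as $(V+4Z+e_1,\ V+e_2,\ e_3)$, and let $Y$ be total mid-merit capacity. Then

$$g_b=\kappa Z+e_1+e_2+e_3,\qquad(p^1+q_i)+(p^2+q_i)-K_i=\mu q_i+e_1+e_2.$$

By Lemma 1, $e_2-1/8\le e_3\le V+e_2$. By Lemma 2, the base generator is at capacity in every segment.

Put $\Gamma=N^4$ and $\varepsilon=1/(N^7C)$. When the hypotheses of Lemma 2(iii) hold, (6) gives $\Psi(d)\le\varepsilon$ for $|d|\le\Gamma$. Since $(1/N-\theta)Z=Z/(8D)>4\Gamma$, we also have

$$(2+1/N)(Z-\Gamma)>\kappa Z+\Gamma. \tag{A.4}$$

**Step 1: the peak generators.** By (4), every generator with positive capacity has $t_j\le p^1$. Thus $m_+^1=0$.

By Lemma 1, $p^1-p^2\ge(3N+1)Z/(2N+1)>Z$. For a peak generator, (3) gives $t_j\ge p^1-Z>p^2$. Together with (4), this yields $x_j=(p^1-Z-V)^+$.

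If this were zero, we would have $p^1\le V+Z$ and $p^3\le p^2<V$. All other margins would be negative, so nobody would invest and $p^1=\alpha^1$, a contradiction. Hence each peak generator has capacity $3Z+e_1>0$.

**Step 2: the mid-merit generators are at capacity in segment 2.** Let $X\ge0$ be their idle capacity in that segment. Subtracting the market-clearing equations of segments 1 and 2 gives

$$Ne_1=e_2+(N-1)e_2^+-X.$$

In particular $e_1\le e_2^+$.

Suppose $x_i>0$ and $t_i>p^2$. Then (4) gives $K_i\le p^1-t_i$, and so

$$e_1\ge V+t_i>\max\{2V+e_2,\ V-2\}>e_2^+.$$

This is impossible. Therefore $X=0$, every mid-merit generator has $x_i=0$ or $t_i\le p^2$, and

$$Ne_1=e_2+(N-1)e_2^+,\qquad x_b=Z+Y^*-Y-Ne_1.$$

**Step 3: $e_2\le0$.** Suppose $e_2>0$. Then $e_1=e_2$, $e_3>-1/8$, $x_b\le Z+N$ and $g_b\ge\kappa Z-1$. Also $m_-^2\ge N-1$.

If $m_-^3\ge1$, condition (3) for $b$ would give $g_b\le(3/2+1/N)x_b$, which is false. So $m_-^3=0$. This means that $e_3\le V$ and that $t_i<e_3$ for every mid-merit generator. It follows that $e_2\le D$ and $Y\le N(V+2)$, so the hypotheses of Lemma 2(iii) hold.

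If $e_3<V$, condition (4) for $b$ gives $g_b\ge(2+1/N)x_b$. This contradicts (A.4).

If $e_3=V$, condition (3) gives $3x_i\ge g_i\ge V+2q_i$. Hence

$$\sum_i(x_i-q_i)\ge N(V-1)/3\ge4D.$$

The left side is the output that the mid-merit generators give up as the price falls to zero. So after $b$ adds $4D$ to its capacity, $p^2$ and $p^3$ are still nonnegative. Therefore

$$\Psi(4D)\ge-4D-(V+e_2)-V+8D\ge D>\varepsilon,$$

a contradiction.

**Step 4: $e_2\ge0$.** Suppose $e_2<0$. Then $e_1<0$, $Y\le N(V+2)$, $x_b\ge Z-\Gamma$ and $g_b\le\kappa Z+V$. Also $m_+^1=m_+^2=0$.

Condition (4) for $b$, together with (A.4), forces $m_+^3=N$. Thus every mid-merit generator has $x_i>0$ and $-q_i\le e_3<t_i$. Its condition (4) reads

$$2x_i\le\mu q_i+e_1+e_2.$$

Hence $e_2>-2$ and $e_3<t_i<(\mu/2-1)q_i<-0.4$. The hypotheses of Lemma 2(iii) hold.

Let $b$ reduce its capacity by $|e_2|$. Then $p^1$ and $p^2$ each rise by $|e_2|$, and $p^3$ becomes at least $V-D=-1/8$. So

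$$\Psi(e_2)\ge0.4-1/8-2\theta>\varepsilon,$$

a contradiction.

**Step 5: two deviations of the base generator.** We now have $e_1=e_2=0$, $-1/8\le e_3\le V$ and $Y\le N(V+2)$. Lemma 2(iii) applies. Summing over the mid-merit generators, define

$$U=\sum_i(t_i-e_3)^+,\qquad L=\sum_i(e_3-t_i)^+.$$

Their total output in segment 3 is $Y-U=N+Ne_3-L$. Subtracting the market-clearing equations of segments 2 and 3 gives $U=1/8+e_3$.

If $b$ reduces its capacity by $D$, the three prices rise by $D$, $D/N$ and $V-e_3$. Hence $\Psi(-D)=-e_3$, and

$$e_3\ge-\varepsilon. \tag{A.5}$$

Next let $b$ increase its capacity by the amount $d\le\Gamma$ that brings $p^3$ to $-q_0$. Mid-merit output in segment 3 is then at most $N-Nq_0$, so

$$d\ge(N+1)(e_3+q_0)-L.$$

The other two prices fall by at most $d$ each. Thus $\varepsilon\ge\Psi(d)\ge\theta d-(e_3+q_0)$. Using $1/\theta=N+1-L^*/q_0$ and (A.5), we obtain

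$$L\ge L^*(1+e_3/q_0)-\varepsilon/\theta\ge L^*-(N+1)\varepsilon. \tag{A.6}$$

**Step 6: the partition.** Let $\zeta=q(H)-N/2$, an integer multiple of $1/(N^3C)$.

For $i\in H$, condition (4) gives $(1+1/N)x_i\le\mu q_i$, that is, $t_i\le hq_i$. Since $U=hN/2+e_3$, summing over $H$ gives

$$(|H|+1)e_3\le h\zeta. \tag{A.7}$$

By (A.5), $\zeta\ge-4N(N+1)\varepsilon>-1/(N^3C)$. Hence $\zeta\ge0$ and $|H|\ge N/2$.

It follows that $m_-^3\ge N/2$. For a mid-merit generator with $t_i<e_3$, condition (3) then gives $(1+\mu)q_i+e_3\le(2+\sigma)x_i$. This implies $e_3-t_i\le lq_i+e_3^+$. Summing and using (A.7),

$$L\le l(N/2-\zeta)+(N/2)e_3^+\le L^*-(l-h)\zeta.$$

Since $l-h>1/(12N)$, comparison with (A.6) gives $\zeta\le12N(N+1)\varepsilon<1/(N^3C)$. Therefore $\zeta=0$. ∎

### Proof of Theorem 3

The data are rational and can be computed in polynomial time. Adding $\Lambda$ to all $\alpha^s$ and $\nu_i$ makes them nonnegative. By Propositions 3 and 4, an equilibrium exists if and only if a partition does.

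Since $\mu<2$, the mid-merit investment costs increase with $q_i$, and so decrease with the operating cost. They lie strictly between the peak and base investment costs. This proves the last assertion. ∎

## Notation

| Symbol | Meaning |
|---|---|
| $n$, $S$, $\ell$ | number of generators, number of segments, input length |
| $w_s$, $W$ | duration of segment $s$, total duration |
| $\alpha^s$, $p^s$ | demand intercept and price in segment $s$ |
| $K_i$, $\nu_i$ | investment and operating costs |
| $x_i$, $y_i^s$ | capacity and output |
| $t_i$ | price at which generator $i$ reaches capacity |
| $\Pi_i$, $g_i$ | profit and margin |
| $m_-^s$, $m_+^s$ | numbers of generators responding to a fall or a rise of $p^s$ |
| $R$ | duration-weighted sum of prices |
| $\Psi(d)$ | change in $R$, plus $\kappa d$, when base capacity changes by $d$ |
| $Y$, $I$ | total and idle mid-merit capacity |
| $Z$, $Y^*$ | intended base capacity and intended total mid-merit capacity |
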